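\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\goesp}{\stackrel{\rm p}{\longrightarrow}}
\newcommand{\goesd}{\stackrel{\rm d}{\longrightarrow}}
\def\refmark{\par\vskip 2mm\noindent\hangindent=25pt\hangafter=1}
\DeclareMathOperator*{\plim}{plim}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}{Example}[section]

\begin{document}

\begin{center}
{\bf\Large Asymptotic normality of the quantile correlation coefficient: a short proof}

\vspace{6mm}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{4mm}
\noindent{\bf Abstract.} We give a short proof of the theorem of Choi and Shin (2018) that the sample quantile correlation coefficient is asymptotically normal, for iid samples and for samples with martingale difference scores. The usual argument expands the loss to second order, makes the expansion uniform by the convexity lemma, and then compares minimizers. Ours needs only a first order expansion of the score at fixed points. One elementary inequality turns it into the linear representation of the estimator. The published limit is incorrect when a regression slope vanishes, and the same proof gives the correct one. Examples show that two conventions on the conditional densities, used tacitly in the original proof, cannot be omitted.

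\section{Introduction}

Quantile regression describes how the tails of one variable respond to another variable. Choi and Shin (2018) turned it into a symmetric measure of association, $\rho_\tau$, by taking the signed geometric mean of the $\tau$-quantile slopes in the two directions. Their main result is their Theorem 4.3, extended to two levels of $\tau$ in their Theorem 4.5. It states that $\sqrt n(\hat\rho_\tau-\rho_\tau)$ is asymptotically normal, and their confidence intervals and tests rest on it. We refer throughout to the arXiv version of their paper.

The difficulty lies in the estimated slopes, whose limit theory goes back to Koenker and Bassett (1978). The simplest proof known to us is the convexity argument of Pollard (1991), Hjort and Pollard (1993) and Knight (1998), which Choi and Shin follow. It has three steps. First, the rescaled loss is approximated at each point by a quadratic. Second, the convexity lemma makes the approximation uniform on compact sets. This lemma is proved either directly (Pollard, 1991, Section 6) or by diagonal subsequences and Theorem 10.8 of Rockafellar (1970). Third, an argmin lemma confines the estimator to a small ball around the minimizer of the quadratic. The method remains standard; see Brunel (2025) and Chiang et al.\ (2026).

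We replace the second and third steps by a single inequality. In coordinates where the limiting Hessian is the identity, write the rescaled score at $\delta$ as $\delta-W+r(\delta)$. Then the rescaled estimator $\hat\delta$ satisfies
\begin{equation}\label{key}
|\hat\delta-W|\le|\hat\delta+W-2\delta|+2|r(\delta)|\qquad\text{for every }\delta .
\end{equation}
Thus, if $\hat\delta$ is far from $W$, the remainder $r$ is large on a whole ball, and so at some point of a grid fixed in advance. Pointwise convergence of $r$ makes this improbable. No uniform approximation, argmin lemma or preliminary consistency is needed. The first step also becomes lighter, since we expand a sum of indicators to first order and do not need Knight's identity. Beyond elementary probability, we quote only the martingale central limit theorem.

Several ingredients are old. In one dimension, locating an estimator by the sign of the score at fixed points is the classical treatment of sample quantiles. In higher dimensions, Jure\v ckov\'a (1977), Ritov (1987) and Niemiro (1992) used monotonicity of scores to obtain tightness or uniform approximations. A finite grid also appears in Pollard's proof of the convexity lemma. Rewriting $a'b\ge0$ as $|a-b|\le|a+b|$, which gives (\ref{key}), is the device of Minty (1962). The mean and variance calculation for the score and the final $\delta$-method are standard. Our contribution is the direct passage, through (\ref{key}), from the pointwise expansion to the estimator.

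Taken literally, the theorem of Choi and Shin is false, for two reasons. Its limit is wrong when a slope is zero, as it is for independent variables; we prove the correct limit in that case. Also, their proof treats the densities as conditional on the past, and their continuity as uniform, although the printed conditions say neither. We make both conventions explicit and show that the theorem fails if either is dropped. Remark \ref{rem} shows that our argument applies whenever the quadratic expansion in their proof holds, so no generality is lost.

Sections 2 and 3 fix the notation. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. The proofs are in the Appendix and do not depend on Section 5.

\section{Quantile correlation coefficient}

Let $\tau\in(0,1)$ and $l_\tau(e)=e(\tau-I(e<0))$. For a random vector $(X,Y)$, let $\theta_{2.1}=(\alpha_{2.1},\beta_{2.1})'$ minimize $E[l_\tau(Y-\alpha-\beta X)]$ and let $\theta_{1.2}=(\alpha_{1.2},\beta_{1.2})'$ minimize $E[l_\tau(X-\alpha-\beta Y)]$. For a non-iid sample, they are the coefficients of the conditional $\tau$-quantile lines common to all observations. We display the dependence on $\tau$ only when needed, and $|\cdot|$ is the Euclidean norm.

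\begin{defn}[Choi and Shin, 2018]
The $\tau$-quantile correlation coefficient is
$$\rho_\tau=\gamma(\beta_{2.1},\beta_{1.2}),\qquad \gamma(b_1,b_2)=\sign(b_1)\sqrt{\max(b_1b_2,0)}.$$
\end{defn}

Choi and Shin set the estimator to $0$ when the product of the slopes is negative. We do the same for $\rho_\tau$, so we need no result on the sign of that product. The function $\gamma$ is continuous everywhere and smooth where $b_1b_2\ne0$. The gradient of $\rho_\tau$ with respect to $\Theta(\tau)=(\theta_{2.1}',\theta_{1.2}')'$ is
$$G_\tau=\tfrac12\Big(0,\sqrt{\beta_{1.2}/\beta_{2.1}},\,0,\sqrt{\beta_{2.1}/\beta_{1.2}}\Big)'$$
if $\beta_{2.1}\beta_{1.2}>0$, and $G_\tau=0$ if $\beta_{2.1}\beta_{1.2}<0$.

\section{Estimation}

Given $(X_i,Y_i)$, $i=1,\dots,n$, let $\hat\theta_{2.1}$ and $\hat\theta_{1.2}$ be any measurable minimizers of $\sum l_\tau(Y_i-\alpha-\beta X_i)$ and $\sum l_\tau(X_i-\alpha-\beta Y_i)$. They need not be unique. Put $\hat\Theta(\tau)=(\hat\theta_{2.1}',\hat\theta_{1.2}')'$ and $\hat\rho_\tau=\gamma(\hat\beta_{2.1},\hat\beta_{1.2})$. Unlabelled sums run over $i=1,\dots,n$.

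The regressors and errors of the two regressions, $j=1,2$, are
$$x_{1i}=(1,X_i)',\quad u_{1i}=Y_i-\theta_{2.1}'x_{1i},\qquad x_{2i}=(1,Y_i)',\quad u_{2i}=X_i-\theta_{1.2}'x_{2i}.$$
Let $\mathcal F_i$ be generated by the first $i$ observations. Let $f_{ji}$ be the conditional density of $u_{ji}$ given $\mathcal G_{ji}=\sigma(\mathcal F_{i-1},x_{ji})$. For independent observations, this is just the density given $x_{ji}$. Define
$$D_{\tau i}=\begin{pmatrix}x_{1i}(\tau-I(u_{1i}<0))\\ x_{2i}(\tau-I(u_{2i}<0))\end{pmatrix},\quad
H_{\tau_1\tau_2}=\plim_{n\to\infty}\frac1n\sum D_{\tau_1i}D_{\tau_2i}',\quad
M_j=\plim_{n\to\infty}\frac1n\sum f_{ji}(0)x_{ji}x_{ji}',$$
and $M(\tau)={\rm diag}(M_1,M_2)$. As in Choi and Shin (2018), these limits are assumed to exist as constant matrices, with $M(\tau)$ nonsingular and hence positive definite. Finally, let
$$V_{\tau_1\tau_2}=G_{\tau_1}'M(\tau_1)^{-1}H_{\tau_1\tau_2}M(\tau_2)^{-1}G_{\tau_2}.$$
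The variances in their Theorems 4.3 and 4.5 are
$$V(\rho_\tau)=V_{\tau\tau},\qquad V(\rho_{\tau_1}-\rho_{\tau_2})=V_{\tau_1\tau_1}-2V_{\tau_1\tau_2}+V_{\tau_2\tau_2}.$$

\section{Asymptotic theory and statistical inference}

We keep the labels of the conditions of Choi and Shin. A2 and A3 are imposed for $j=1,2$.

\medskip
\noindent{\bf Condition A1.} Either (i) the sample is iid with finite second moments, or (ii) $D_{\tau i}$ is a martingale difference sequence with respect to $\mathcal F_i$.

\medskip
\noindent{\bf Condition A2.} The densities $f_{ji}$ are continuous, and $0<c\le f_{ji}(0)\le C<\infty$ for constants $c$ and $C$. Continuity at $0$ is uniform on average: with $\omega_{ji}(\eta)=\sup_{|s|\le\eta}|f_{ji}(s)-f_{ji}(0)|$,
\begin{equation}\label{U}
\lim_{\eta\downarrow0}\,\limsup_{n\to\infty}\frac1n\sum E\big[|x_{ji}|^2\omega_{ji}(\eta)\big]=0.
\end{equation}

\noindent{\bf Condition A3.} (i) $\sup_iE[f_{ji}(0)|x_{ji}|^2]<\infty$, and (ii) $E[\max_{i\le n}|x_{ji}|]=o(\sqrt n)$.

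\medskip
The original A1(ii) has further requirements, which we do not use. A2 and A3(i) give $\sup_iE|x_{ji}|^2<\infty$. Hence (\ref{U}) holds whenever the densities are equicontinuous at $0$. For an iid sample, by dominated convergence, it is enough that they be uniformly bounded near $0$. Choi and Shin use such uniformity in the proof of their Lemma 4.1, where they replace difference quotients by densities inside an average of expectations.

The first lemma is the new step. It is not specific to quantile regression.

\begin{lem}\label{lem inv}
Let $S_n(\delta)$, $\delta\in\mathbb R^d$, and $\hat\delta_n$ be random vectors in $\mathbb R^d$ such that, at every sample point,
\begin{equation}\label{mono}
(\delta-\hat\delta_n)'S_n(\delta)\ge0\quad\text{for all }\delta.
\end{equation}
Suppose that $W_n=O_p(1)$, that $M$ is a symmetric positive definite matrix, and that
\begin{equation}\label{lin}
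S_n(\delta)=M\delta-W_n+o_p(1)\quad\text{for each fixed }\delta.
\end{equation}
Then $\hat\delta_n=M^{-1}W_n+o_p(1)$.
\end{lem}

We apply it to regression $j$, with $\hat\delta_n=\sqrt n(\hat\theta_{2.1}-\theta_{2.1})$ for $j=1$, $\hat\delta_n=\sqrt n(\hat\theta_{1.2}-\theta_{1.2})$ for $j=2$, and
\begin{equation}\label{score}
S_n(\delta)=\frac1{\sqrt n}\sum x_{ji}\big\{I(u_{ji}<x_{ji}'\delta/\sqrt n)-\tau\big\},\qquad W_n=-S_n(0),\qquad M=M_j.
\end{equation}

\begin{lem}\label{lem score}
Under A2 and A3, the score (\ref{score}) satisfies (\ref{mono}) and (\ref{lin}).
\end{lem}

The two lemmas and the central limit theorem give the main result.

\begin{thm}\label{main}
Assume A1--A3 at each level $\tau$ in a finite set. The following hold as $n\to\infty$.

\smallskip\noindent
(i) Jointly in $\tau$,
$$\sqrt n(\hat\Theta(\tau)-\Theta(\tau))=M(\tau)^{-1}\frac1{\sqrt n}\sum D_{\tau i}+o_p(1)\goesd Z_\tau,$$
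where the $Z_\tau$ are jointly normal with mean $0$ and $E[Z_{\tau_1}Z_{\tau_2}']=M(\tau_1)^{-1}H_{\tau_1\tau_2}M(\tau_2)^{-1}$.

\smallskip\noindent
(ii) Jointly over the levels with $\beta_{2.1}\beta_{1.2}\ne0$,
$$\sqrt n(\hat\rho_\tau-\rho_\tau)\goesd G_\tau'Z_\tau\sim N(0,V(\rho_\tau)).$$
In particular, for two such levels,
$$\sqrt n\{(\hat\rho_{\tau_1}-\hat\rho_{\tau_2})-(\rho_{\tau_1}-\rho_{\tau_2})\}\goesd N(0,V(\rho_{\tau_1}-\rho_{\tau_2})).$$

\noindent
(iii) Let $Z_{2.1}$ and $Z_{1.2}$ be the slope coordinates of $Z_\tau$. If $\beta_{2.1}=\beta_{1.2}=0$, then $\sqrt n\,\hat\rho_\tau\goesd\gamma(Z_{2.1},Z_{1.2})$. If $\beta_{2.1}=0\ne\beta_{1.2}$, then $n^{1/4}\hat\rho_\tau\goesd\gamma(Z_{2.1},\beta_{1.2})$. The remaining case is symmetric.
\end{thm}

For inference, define $\hat V$ by plugging in $G_\tau$ at the estimated slopes, an estimator $\hat M(\tau)$, and $\hat H_{\tau_1\tau_2}=n^{-1}\sum\hat D_{\tau_1i}\hat D_{\tau_2i}'$. Here $\hat D_{\tau i}$ is $D_{\tau i}$ computed from the fitted residuals. The choices $(\tau_1,\tau_2)=(\tau,0.5)$ and $(\tau,1-\tau)$ below give the tests of Choi and Shin for tail dependence and tail asymmetry.

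\begin{cor}\label{cor}
Let $\tau_1,\tau_2$ be as in Theorem \ref{main}(ii), with $V(\rho_{\tau_1}-\rho_{\tau_2})>0$ and with $\hat M(\tau)$ consistent at both levels. If $\rho_{\tau_1}=\rho_{\tau_2}$, then
$$\sqrt n(\hat\rho_{\tau_1}-\hat\rho_{\tau_2})\big/\hat V(\rho_{\tau_1}-\rho_{\tau_2})^{1/2}\goesd N(0,1).$$
\end{cor}

\begin{rem}\label{rem}
In Theorem \ref{main}, our two conventions on the densities serve only to prove (\ref{lin}). The convexity proofs, including that of Choi and Shin, establish instead that the loss $L_n(\delta)=\sum l_\tau(u_{ji}-x_{ji}'\delta/\sqrt n)$ satisfies
$$L_n(\delta)-L_n(0)=\tfrac12\delta'M\delta-\delta'W_n+o_p(1)\quad\text{for each }\delta.$$
This implies (\ref{lin}). Indeed, by the subgradient inequality (\ref{sub}) below, for each $t>0$,
$$v'S_n(\delta)\le\{L_n(\delta+tv)-L_n(\delta)\}/t=v'(M\delta-W_n)+\tfrac t2v'Mv+o_p(1).$$
Take $v$ to be plus and minus each coordinate vector, and let $t\downarrow0$. Our proof therefore applies under any reading of A2 that makes their expansion valid.
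\end{rem}

\section{Examples}

By the \emph{printed conditions} we mean A1--A3 of Choi and Shin (2018) read literally. That is, (\ref{U}) is omitted and the densities are conditional on $x_{ji}$ alone. Their A1(ii) also asks for linear conditional quantiles, and for convergence of the averages defining $H$ and $M_j$ when each term is replaced by its expectation given $\mathcal F_{i-1}$. Each example below satisfies the printed conditions and violates the printed conclusion. We take $\tau=1/2$.

\begin{exam}[Zero slopes]
Sample iid from independent standard normal $X$ and $Y$. Both slopes vanish, and the formula of Choi and Shin then sets $V(\rho_\tau)=0$. However, $Z_{2.1}$ and $Z_{1.2}$ are nondegenerate, with correlation $E[X\sign(Y)\,Y\sign(X)]=2/\pi$. By Theorem \ref{main}(iii), the limit of $\sqrt n\,\hat\rho_\tau$ has an atom at $0$ of mass $\pi^{-1}\arccos(2/\pi)\approx0.28$. It is neither constant nor normal.
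\end{exam}

The other examples perturb the bivariate normal density $p$ with standard margins and correlation $1/2$. Its conditional median lines are $u=0$ and $v=0$, where $u=y-x/2$ and $v=x-y/2$. Put $T_n=\sqrt n(\hat\rho_\tau-1/2)$.

Let $\mathcal C$ be the class of continuous even functions $g>-1$ that vanish outside $[-1,1]$ and satisfy $\int_0^1g(s)ds=\int_0^1sg(s)ds=0$. For $g\in\mathcal C$, the function $\Gamma(u)=\int_0^ug$ is odd, vanishes outside $[-1,1]$, and satisfies $|\Gamma|\le1$ and $\int_0^1\Gamma=0$. Within $\mathcal C$ we can \emph{reset} $g(0)$ to any $a\ge0$ by an arbitrarily small change in $L^1$. To do so, interpolate between $g$ and $a$ on a tiny interval about $0$, and restore the two integrals with small multiples of two fixed even bumps supported in $0<|s|<1$.

For $k\ge1$, fix a nonzero even $C^1$ function $\varphi_k\ge0$ supported in $k\le|x|\le k+1$, so small that $\varphi_k(x)+2|\varphi_k'(x)|<p(x,y)$ when $|u|\le1$. Set
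$$h_{k,g}(x,y)=-2\frac{\partial}{\partial x}\{\varphi_k(x)\Gamma(y-x/2)\}=\varphi_k(x)g(u)-2\varphi_k'(x)\Gamma(u).$$
On its support, $\sign v=\sign x$ and $v\neq0$. By the first expression, $h_{k,g}$ integrates to $0$ on each horizontal half-line starting on $v=0$. By the second, it integrates to $0$ on each vertical half-line starting on $u=0$, and $\int|u|h_{k,g}\,dy=0$. Hence, for any $g_k\in\mathcal C$,
$$q=p+\sum_{k\ge1}h_{k,g_k}$$
is a positive continuous density with the same margins, conditional median lines and $H_{\tau\tau}$ as $p$.

Suppose that all $g_k(0)\ge0$ and that only finitely many are nonzero. Then an iid sample from $q$ satisfies the printed conditions. With $m=(3\pi/2)^{-1/2}$, we have $M_2=mI$. The matrix $M_1$ is diagonal with slope entry $m+\lambda$, where $\lambda=\sum_kg_k(0)\int x^2\varphi_k$. So $V(\rho_\tau)$ equals
$$\sigma_\lambda^2=\frac{t^2+2\kappa t+1}{16m^2},\qquad t=\frac m{m+\lambda},\qquad\kappa=\iint xy\,\sign(uv)\,p\,dx\,dy.$$
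Fix $\lambda>0$ with $\sigma_\lambda^2\ne\sigma_0^2$, and put $a_k=\lambda/\int x^2\varphi_k$.

\begin{exam}[An iid sample without uniformity]
Start with $n_0=1$. Suppose that $n_{k-1}$ and $g_1,\dots,g_{k-1}$, all vanishing at $0$, have been chosen. Reset the zero function to obtain $g_k^*$ with $g_k^*(0)=a_k$ and $\|h_{k,g_k^*}\|_1<2^{-k}/n_{k-1}$. The density
$$q_k=p+\sum_{l<k}h_{l,g_l}+h_{k,g_k^*}$$
has bounded conditional densities, so Theorem \ref{main} applies to it. Choose $n_k>n_{k-1}$ such that, under $q_k$, the law of $T_{n_k}$ is within L\'evy distance $1/k$ of $N(0,\sigma_\lambda^2)$. Now reset $g_k^*$ to $g_k$ with
$$g_k(0)=0,\qquad\|h_{k,g_k}\|_1<2^{-k}/n_{k-1},\qquad\|h_{k,g_k}-h_{k,g_k^*}\|_1<2^{-k}/n_k.$$
The resulting $q$ satisfies $n_k\|q-q_k\|_1\le2^{1-k}$, and this bounds the total variation distance between samples of size $n_k$ from $q$ and from $q_k$. Hence $T_{n_k}\goesd N(0,\sigma_\lambda^2)$ under $q$. But every $g_k(0)$ is $0$, so the printed limit is $N(0,\sigma_0^2)$.
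\end{exam}

\begin{exam}[Densities not conditional on the past]
Take $g\in\mathcal C$ with $g(0)=a_1$. Toss one fair coin and, according to the outcome, draw the whole sample iid from $p$ or from $p+h_{1,g}$. The densities given $x_{ji}$ alone are those of $p+h_{1,g}/2$, so they are bounded and equicontinuous. Given the past, each margin is standard normal, and $D_{\tau i}$ has mean $0$ and covariance $H_{\tau\tau}$. The printed conditions therefore hold. Applying Theorem \ref{main} given the coin, we find that $T_n$ converges to the equal mixture of $N(0,\sigma_0^2)$ and $N(0,\sigma_\lambda^2)$, which is not normal.
\end{exam}

\section{Conclusion}

Asymptotic normality of the sample quantile correlation follows from a pointwise expansion of the score and inequality (\ref{key}). One argument covers iid and martingale difference samples, any finite number of levels, and any choice of minimizers. It also gives the limits when a slope vanishes. These are in general not normal, so the normal approximation does not justify a test of $\rho_\tau=0$.

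\section*{Appendix - proofs}

\noindent{\bf Proof of Lemma \ref{lem inv}.}
Replacing $\hat\delta_n$, $W_n$ and $S_n(\delta)$ by $M^{1/2}\hat\delta_n$, $M^{-1/2}W_n$ and $M^{-1/2}S_n(M^{-1/2}\delta)$, we may assume $M=I$. Write $e=\hat\delta_n-W_n$ and $S_n(\delta)=\delta-W_n+r_n(\delta)$. If $a'b\ge0$, then $|a-b|\le|a+b|$. With $a=\delta-\hat\delta_n$ and $b=S_n(\delta)$, this reads $|e+r_n(\delta)|\le|e-2(\delta-W_n)-r_n(\delta)|$. Hence
$$|e|\le|e-2(\delta-W_n)|+2|r_n(\delta)|\quad\text{for all }\delta,$$
which is (\ref{key}).

Fix $\varepsilon,K>0$ and a finite $\varepsilon$-net $\mathcal N$ of the ball $\{|\delta|\le K+2\varepsilon\}$. If $|W_n|\le K$ and $|e|\ge4\varepsilon$, some $\delta\in\mathcal N$ lies within $\varepsilon$ of $W_n+2\varepsilon e/|e|$. For this $\delta$ we have $|e-2(\delta-W_n)|\le(|e|-4\varepsilon)+2\varepsilon$, and so $|r_n(\delta)|\ge\varepsilon$. Therefore
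$$P(|e|\ge4\varepsilon)\le P(|W_n|>K)+\sum_{\delta\in\mathcal N}P(|r_n(\delta)|\ge\varepsilon).$$
Let $n\to\infty$ and then $K\to\infty$. $\Box$

\vspace{3mm}
\noindent{\bf Proof of Lemma \ref{lem score}.}
Drop the index $j$, and put $s_i=x_i'\delta/\sqrt n$ and $L_n(\delta)=\sum l_\tau(u_i-s_i)$. Summing the inequality $l_\tau(b)\ge l_\tau(a)+(b-a)(\tau-I(a<0))$ over the observations gives
\begin{equation}\label{sub}
L_n(\tilde\delta)\ge L_n(\delta)+(\tilde\delta-\delta)'S_n(\delta)\quad\text{for all }\delta,\tilde\delta.
\end{equation}
Taking $\tilde\delta=\hat\delta_n$, which minimizes $L_n$, proves (\ref{mono}).

Now fix $\delta$, and let $J_i=I(u_i<s_i)-I(u_i<0)$ and $\pi_i=E[J_i|\mathcal G_i]=\int_0^{s_i}f_i$. We have $S_n(\delta)+W_n=n^{-1/2}\sum x_iJ_i$, and $n^{-1/2}\sum x_if_i(0)s_i\goesp M\delta$ by the definition of $M$. So (\ref{lin}) amounts to $R_n\goesp0$, where
$$R_n=\frac1{\sqrt n}\sum x_i(\pi_i-f_i(0)s_i)+\frac1{\sqrt n}\sum x_i(J_i-\pi_i).$$
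Fix $\eta>0$ and multiply the $i$th term of each sum by the $\mathcal G_i$-measurable factor $I(|s_i|\le\eta)$. The first part then has expected norm at most $|\delta|A_n(\eta)$, where $A_n(\eta)=n^{-1}\sum E[|x_i|^2\omega_i(\eta)]$. The terms of the second part are martingale differences, since $\mathcal G_i\subset\mathcal F_i\subset\mathcal G_{i+1}$. Its mean square is therefore at most
\begin{equation}\label{B}
B_n(\eta)=\frac1n\sum E\big[|x_i|^2I(|u_i|\le\eta)\big]\le2\eta\Big\{\sup_iE[f_i(0)|x_i|^2]+A_n(\eta)\Big\}.
\end{equation}
Thus, for every $\varepsilon>0$,
$$P(|R_n|>2\varepsilon)\le P\big(\max_{i\le n}|s_i|>\eta\big)+|\delta|A_n(\eta)/\varepsilon+B_n(\eta)/\varepsilon^2.$$
By A3 and (\ref{U}), the right side vanishes as $n\to\infty$ and then $\eta\downarrow0$. $\Box$

\vspace{3mm}
\noindent{\bf Proof of Theorem \ref{main}.}
Under A1(i), $P(u_{ji}=0)=0$ and the loss is $|x_{ji}|$-Lipschitz in the coefficients. By dominated convergence, we may differentiate each expected loss under the expectation at its minimizer. This gives $E[D_{\tau i}]=0$, so A1(ii) holds in both cases.

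We use the following case of Hall and Heyde (1980, Theorem 3.2). Let $\xi_{ni}$, $i\le n$, be square integrable martingale differences with respect to $\mathcal F_i$. If $\max_i|\xi_{ni}|\goesp0$, $\sup_nE[\max_i\xi_{ni}^2]<\infty$, and $\sum\xi_{ni}^2\goesp\sigma^2$ for a constant $\sigma^2\ge0$, then $\sum\xi_{ni}\goesd N(0,\sigma^2)$.

Take $\xi_{ni}=n^{-1/2}\sum_\tau c_\tau'D_{\tau i}$ with fixed vectors $c_\tau$. The three hypotheses follow, in order, from A3(ii), from $\sup_iE|x_{ji}|^2<\infty$, and from the definition of $H$. So the vectors $n^{-1/2}\sum D_{\tau i}$ are jointly asymptotically normal with mean $0$ and covariances $H_{\tau_1\tau_2}$. Their blocks are the vectors $W_n$ of (\ref{score}), which are therefore $O_p(1)$. Lemmas \ref{lem inv} and \ref{lem score} now give (i), and the $\delta$-method gives (ii). Part (iii) follows from (i), the continuity of $\gamma$, and the identities
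$$\sqrt n\,\hat\rho_\tau=\gamma(\sqrt n\,\hat\beta_{2.1},\sqrt n\,\hat\beta_{1.2}),\qquad n^{1/4}\hat\rho_\tau=\gamma(\sqrt n\,\hat\beta_{2.1},\hat\beta_{1.2}).\quad\Box$$

\vspace{3mm}
\noindent{\bf Proof of Corollary \ref{cor}.}
Fix $\eta>0$. By Theorem \ref{main}(i) and A3(ii), with probability tending to $1$ every fitted residual is within $\eta$ of $u_{ji}$. On this event,
$$\frac1n\sum|\hat D_{\tau i}-D_{\tau i}|^2\le\sum_{j=1}^2\frac1n\sum|x_{ji}|^2I(|u_{ji}|\le\eta).$$
Since $\eta$ is arbitrary, (\ref{B}) shows that the left side is $o_p(1)$. The Cauchy--Schwarz inequality then gives $\hat H\goesp H$. Hence $\hat V$ is consistent, and the result follows from Theorem \ref{main}(ii) and Slutsky's lemma. $\Box$

\section*{References}
{\small
\refmark Brunel, V.-E. 2025. Asymptotics of constrained $M$-estimation under convexity, arXiv:2511.04612.

\refmark Chiang, H. D., Galvao, A. F., Wei, C.-M., Wu, W. B. 2026. Two-way fixed-effects panel quantile regression, arXiv:2611.35144.

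\refmark Choi, J.-E., Shin, D. W. 2018. Quantile correlation coefficient: a new tail dependence measure, arXiv:1803.06200.

\refmark Hall, P., Heyde, C. C. 1980. Martingale Limit Theory and Its Application, New York, Academic Press.

\refmark Hjort, N. L., Pollard, D. 1993. Asymptotics for minimisers of convex processes, manuscript, available as arXiv:1107.3806.

\refmark Jure\v ckov\'a, J. 1977. Asymptotic relations of $M$-estimates and $R$-estimates in linear regression model, Annals of Statistics, 5, 464-472.

\refmark Knight, K. 1998. Limiting distributions for $L_1$ regression estimators under general conditions, Annals of Statistics, 26, 755-770.

\refmark Koenker, R., Bassett, G. 1978. Regression quantiles, Econometrica, 46, 33-50.

\refmark Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space, Duke Mathematical Journal, 29, 341-346.

\refmark Niemiro, W. 1992. Asymptotics for $M$-estimators defined by convex minimization, Annals of Statistics, 20, 1514-1533.

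\refmark Pollard, D. 1991. Asymptotics for least absolute deviation regression estimators, Econometric Theory, 7, 186-199.

\refmark Ritov, Y. 1987. Tightness of monotone random fields, Journal of the Royal Statistical Society, Series B, 49, 331-333.

\refmark Rockafellar, R. T. 1970. Convex Analysis, Princeton, Princeton University Press.
}

\end{document}
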